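# Learning Minimum-Size BDDs: SETH-Tight Running-Time Exponents for Two-Class Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary decision diagram (BDD) of size $s$ that misclassifies at most $t$ examples can be found in time $(6s^2\delta D(t+1))^s$ times a polynomial, where $D$ is the domain size and $\delta$ the largest Hamming distance between examples [Komusiewicz et al., ICML 2025]. For two classes, and assuming the Strong Exponential Time Hypothesis (SETH), we determine how far this bound can be improved. Let $\beta=s^2\delta D\sqrt{1+t/s}$. We give an algorithm whose running time is $\mathcal O(\beta\log(2+t/s))^s$ times a polynomial, and we show that SETH excludes $\beta^{(1-\varepsilon)s}$ for every $\varepsilon>0$. The lower bound holds for all polynomial growth rates of $\delta$, $D$, and $t$ relative to $s$. Hence, for perfect classification, every exponent in the known bound is optimal under SETH. In particular, time $s^{(2-\varepsilon)s}$ is impossible even if the features are binary and $\delta$ is a constant depending on $\varepsilon$. The results also hold for ordered BDDs.

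## 1. Introduction

A BDD classifies an example by routing it through a directed acyclic graph of threshold tests. Because paths may merge, a BDD can be much smaller than a decision tree for the same data. Merging also gives a learning algorithm more choices to make. This paper determines what these choices cost.

Ordyniak et al. (2024) showed that learning a smallest BDD is fixed-parameter tractable, with a running time whose exponent is quadratic in the size $s$. Komusiewicz et al. (2025) reduced the exponential part to $(6s^2\delta D)^s$ with their algorithm `WitBDD`. It inserts one test at a time and branches on four choices: the arc that receives the test, the arc at which the new branch rejoins the diagram, the dimension, and the threshold.

The factor $s^2$ looks wasteful. There are only $\mathcal O(s)^s$ unlabeled diagrams of size $s$, and for decision trees the base $\delta D\log s$ suffices (Staus et al., 2025). We show that, under SETH, all four choices must nevertheless be paid for together. The further factor $t+1$ for tolerating $t$ errors can be reduced substantially.

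**Problem statements.** We consider the following problem with two classes, red and blue.

> ERROR BSBDD
> *Instance:* A data set $(E,\lambda)$ with $E\subseteq\mathbb R^d$, and integers $s\ge1$ and $t\ge0$.
> *Task:* Find a BDD with at most $s$ inner vertices and at most $t$ misclassified examples, or report that none exists.

The case $t=0$ is called BSBDD. The ordered variants ask for an OBDD, in which all paths respect one common order of the tests. This order is not part of the input.

**Methods.** Our parameters are $s$, $t$, the largest number $D$ of values in a dimension, and the largest number $\delta$ of dimensions in which two examples differ. We write $|I|$ for the input size. SETH states that for every $\eta>0$ there is a $q$ such that $q$-SAT on $N$ variables has no $\mathcal O(2^{(1-\eta)N})$-time algorithm. The weaker ETH excludes subexponential time for 3-SAT (Impagliazzo & Paturi, 2001; Impagliazzo et al., 2001).

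Komusiewicz et al. (2025) use the ETH to exclude time $f(s)\cdot|E|^{o(s)}$. Their instances have either unbounded $\delta$, or unbounded $D$ and $t$. The closest work on the factor $s^2$ is by Glinskih & Riazanov (2024), who build on Ilango (2020) and Lokshtanov et al. (2018). Their reduction excludes time $2^{o(s\log s)}|I|^{\mathcal O(1)}$ for binary data under the ETH. However, it has $\delta=\Theta(s)$, so it is compatible with time $\mathcal O(\delta D)^s|I|^{\mathcal O(1)}$. We adopt their idea of a size budget that allows each test to appear only once. Errors were studied for decision trees by Gahlawat & Zehavi (2024), who prove W[1]-hardness for $s+\delta$ and fixed-parameter tractability for $s+\delta+t$.

**Results.** Let
$$\beta=s^2\,\delta\,D\,\sqrt{1+t/s}.$$
Theorem 3.1 shows that SETH excludes time $\beta^{(1-\varepsilon)s}|I|^{\mathcal O(1)}$ in every polynomial regime of the parameters. Thus one cannot even trade one parameter against another, for example by replacing $s^2\delta D$ with $s^2+\delta D$. The proof uses a family of diagrams whose shape is forced by very sparse examples, while both arcs at almost every vertex remain free to store information. Under the ETH, the same construction shows that BDDs are harder to learn than decision trees when $\delta$ and $D$ are suitable constants (Corollary 3.7).

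Theorem 4.1 gives an algorithm with running time $\mathcal O(\beta\log(2+t/s))^s|I|^{\mathcal O(1)}$. Up to a logarithm, it replaces the factor $t+1$ of Komusiewicz et al. (2025, Corollary 3.6) by $\sqrt{1+t/s}$. In every polynomial regime, the exponents of our two bounds coincide.

## 2. Preliminaries

Let $[m]=\{1,\dots,m\}$. Vectors are compared coordinatewise, and $p[j]$ is entry $j$ of $p$.

A *cut* consists of a dimension and a threshold. Each inner vertex of a BDD carries a cut and has one outgoing arc for each side of it. We call these its *0-arc* and *1-arc*, and their endpoints its *0-child* and *1-child*. There is at most one leaf per class. An example is *dirty* if it reaches the wrong leaf.

We may allow arbitrary thresholds, unreachable vertices, and vertices whose two children coincide. All of these can be normalized away without increasing the size or changing the class of any example.

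We use the sparsification lemma in the following form.

**Lemma 2.1** (Impagliazzo et al., 2001; Calabro et al., 2006). *For all $q$ and $\eta>0$ there is a $\Delta$ with the following property. Every $q$-CNF formula on $N$ variables can be rewritten, in time $2^{\eta N}N^{\mathcal O(1)}$, as a disjunction of at most $2^{\eta N}$ $q$-CNF formulas on these variables in which each variable occurs in at most $\Delta$ clauses.*

## 3. A Lower Bound in All Four Parameters

**Theorem 3.1.** *Assume SETH. Let $\alpha_\delta,\alpha_D,\alpha_t\ge0$ be rational, let $\mu=2+\alpha_\delta+\alpha_D+\alpha_t/2$, and let $\varepsilon>0$. There is a constant $C$ such that* ERROR BSBDD *cannot be solved in time $s^{(\mu-\varepsilon)s}|I|^{\mathcal O(1)}$ on two-class instances with*
$$\delta\le Cs^{\alpha_\delta},\qquad D\le s^{\alpha_D}+1,\qquad t\le Cs^{1+\alpha_t}.$$
*If $\alpha_t=0$, this holds even for $t=0$. The same is true for OBDDs.*

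These instances satisfy $\beta=\mathcal O(s^\mu)$. We first construct the diagrams, then an intermediate constraint problem, and finally the data set.

### 3.1. A Rigid Family of Diagrams

Let $X$ be a set of $k$ *variables*, divided into possibly empty *groups* $X_1,\dots,X_L$, and let $m\ge1$. For each group $g$ we add the following *scaffold* vertices:

- three vertices $o_g,u_g,v_g$;
- *markers* $a_{g,1},\dots,a_{g,m}$;
- a *ladder* $Y_g=\{y_{g,1},\dots,y_{g,m}\}$.

Let $V$ be the set of all variables and scaffold vertices, so $|V|=k+L(2m+3)$. The set $W_g$ of *top vertices* of group $g$ consists of $o_g$, the markers, and $X_g$. We omit the index $g$ when it is clear.

A *diagram on $V$* has exactly the inner vertices $V$. It classifies a set $S\subseteq V$ by taking the 1-arc at the vertices of $S$ and the 0-arc elsewhere. The path of $\emptyset$ is the *spine*.

A diagram is *standard* if it satisfies three conditions.

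1. The spine visits exactly the sets $W_g$, one after another in some order, and ends in the red leaf. Let $\mathsf{next}(g)$ be the vertex or leaf that follows $W_g$.
2. Every $x\in X_g$ precedes $a_{g,m}$ on the spine.
3. For some ordering of each ladder, the arcs are as follows.

| Vertex | 0-child | 1-child |
|---|---|---|
| $o$ | successor on the spine | first ladder vertex |
| marker | successor on the spine | $v$ |
| $x\in X_g$ | successor on the spine | a ladder vertex not after $y_m$ |
| $y\in Y$ | next ladder vertex, or $v$ if $y$ is last | $u$ |
| $u$ | $\mathsf{next}(g)$ | blue leaf |
| $v$ | blue leaf | $\mathsf{next}(g)$ |

A set *passes* group $g$ if it is routed from the first vertex of $W_g$ to $\mathsf{next}(g)$. It is classified as red exactly if it passes all groups.

A standard diagram is *canonical* if each $o_g$ is first in $W_g$ and the markers and ladders appear in index order. In every canonical diagram, a set $S$ of scaffold vertices behaves as follows in each group:

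- If $S$ contains $o$ and a ladder vertex, it passes exactly if $u\notin S$.
- Otherwise, if $S$ contains $o$ or a marker, it passes exactly if $v\in S$.
- Otherwise, it passes.

The *frame* is the following collection of labeled sets. It contains all sets of at most four scaffold vertices, labeled by the rule above. For each $x\in X_g$ and each $g'\ne g$, it also contains these sets:

| Set | Class | Class after deleting $x$ |
|---|---|---|
| $\{x\}$, $\{x,o_{g'},v_{g'}\}$, $\{x,o_{g'},y_{g',1}\}$ | blue | red |
| $\{x,a_{g,m},y_{g,m}\}$ | red | blue |
| $\{x,v_g\}$ | red | red |
| $\{x,v_g,o_{g'}\}$ | blue | blue |

The sets in the first two rows are *critical*. Each variable lies in exactly $2L$ critical sets. Following the arcs shows that every canonical diagram classifies the frame correctly. We need an approximate converse.

**Lemma 3.2.** *Every diagram on $V$ that classifies the frame correctly is standard.*

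The proof uses the following observation.

**Claim 3.3.** *Let $b,c,c'\notin S$ be distinct vertices, and consider the eight sets obtained by adding some of them to $S$. Suppose that the class is a nonconstant function of the presence of $c$ alone when $b$ is present, and of $c'$ alone when $b$ is absent. Then $b$ precedes $c$ and $c'$ in every topological order.*

*Proof.* Bypass every other vertex along the arc selected by $S$. Suppose that $c$ is the first of the three remaining vertices. The class depends on $c$, so $c$ is the root. For either value of $c$, the class still depends on both $b$ and $c'$. Hence both arcs of $c$ lead to the earlier of $b$ and $c'$. Then the class does not depend on $c$, a contradiction. The case of $c'$ is symmetric. ∎

*Proof of Lemma 3.2.* Call a vertex *red* or *blue* according to the leaf reached from it along 0-arcs. We repeatedly use two facts.

- **(A)** If adding $c$ changes the class of $S$, then $c$ lies on the path of $S$.
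- **(B)** If the path of $S$ visits $c$ after all vertices of $S$, then $S\cup\{c\}$ receives the color of the 1-child of $c$.

Below, $a$ and $y$ are an arbitrary marker and ladder vertex of group $g$.

*Step 1: The spine.* Apply Claim 3.3 with $S=\emptyset$ and $(b,c,c')=(o,y,a)$, and then with $S=\{o\}$ and $(b,c,c')=(y,u,v)$. In every topological order, $o$ therefore precedes $y$, and $y$ precedes $u$ and $v$.

The empty set is red and each singleton of a top vertex is blue. By (A), all top vertices lie on the spine. They are red and their 1-children are blue.

The set $\{o\}$ is blue, while $\{o,y\}$ and $\{o,v\}$ are red. Thus the path of $\{o\}$ visits $o$, later all of $Y$, and later $v$. The vertices of $Y\cup\{v\}$ are therefore blue, and their 1-children are red.

Since $\{o,y,u\}$ is blue, the path of $\{o,y\}$ visits $u$ after $y$. So $u$ is red and its 1-child is blue. Since $\{u\}$ is red, (B) shows that $u$ is not on the spine. The inner vertices of the spine are thus exactly the top vertices.

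*Step 2: Entering the ladders.* After $o$, the path of $\{o\}$ visits only blue vertices. If one of them belonged to a group $g'\neq g$, the path would contain $v_{g'}$ by Step 1. Then $\{o,v_{g'}\}$ would be red by (B), contrary to the frame. Hence this part of the path consists of $Y$ in some order, then $v$, then the blue leaf.

For $w\in W_g$, the set $\{w\}$ is blue and $\{w,v\}$ is red. By (A), the 1-child of $w$ reaches $v$ along 0-arcs, so it lies in $Y\cup\{v\}$. If the 1-child of a marker $a$ were $y$, then $\{a,y\}$ would be red by (B). It is blue, so every marker points to $v$.

For $x\in X_g$, the set $\{x,a_m,y_m\}$ is red. It would reach $v$ and then the blue leaf unless $x$ precedes $a_m$ and points to a ladder vertex not after $y_m$. So both conditions hold.

*Step 3: Leaving the ladders.* Consider the path of $\{o,y\}$ after $y$ and the path of $\{o,v\}$ after $v$. They contain only red vertices, that is, spine vertices and vertices $u_{g'}$. The set $\{o,y,u_{g'}\}$ is red for $g'\ne g$, and $\{o,v,u_{g'}\}$ is red for every $g'$. By (B), the only non-spine vertex on the first path is $u$, and the second path has none.

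A 0-arc never leaves the spine. Hence the 1-child of $y$ is $u$. Moreover, the 0-child $\hat u_g$ of $u_g$ and the 1-child $\hat v_g$ of $v_g$ lie on the spine, which includes the red leaf.

If the 1-child of $u$ were an inner vertex, it would reach some $v_{g'}$ along 0-arcs, because it is blue. Then $\{o,y,u,v_{g'}\}$ would be red by (B). This set is blue for every $g'$, so the 1-child of $u$ is the blue leaf.

*Step 4: Returning to the spine.* By acyclicity, $\hat v_g$ comes after all of $W_g$, and $\hat u_g$ comes after $o_g$ and $X_g$. Since $\{o,y,a\}$ is red, (B) shows that $\hat u_g$ also comes after every marker of group $g$.

Now suppose that $o_g$ precedes $o_{g'}$, and let $w\in W_{g'}$. Adding $o_g$ changes the class of $\{w,v_{g'}\}$, so $o_g$ lies on the path of this set. That path leaves the spine at $w$ and returns only after $o_{g'}$. Hence $o_g$ precedes $w$.

Adding $w$ changes the classes of both $\{o_g,v_g\}$ and $\{o_g,y_{g,1}\}$. By (A), $w$ therefore lies at or after both $\hat v_g$ and $\hat u_g$. It follows that the groups are contiguous on the spine and that $\hat u_g=\hat v_g=\mathsf{next}(g)$. ∎

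### 3.2. From Satisfiability to Forbidden Patterns

For positive integers $K,H,T$, let
$$P=[m]\times[m]\times[K]\times[H],\qquad \top=(m,m,K,H).$$
The four coordinates will encode a vertex's position on the spine, its 1-child, its dimension, and its threshold. They correspond to the four choices of `WitBDD`.

An *assignment* gives each $x\in X$ a *tag* $\tau_x\in\mathbb Z_T$ and a point $z_x\in P$. The *atom* $[x,\tau,p]$ is true if $\tau=\tau_x$ and $p\ge z_x$. A *literal* is an atom or its negation. A *pattern* is a set of at least two literals whose variables lie in pairwise different groups. It is *avoided* if one of its literals is false.

Lemma 3.2 does not fix the order of the markers or ladders, so we also need a relaxation. A *weak assignment* gives each $x$ a tag $\tau_x$ and a set $A_x\subseteq P$ that contains $\top$ and is a Cartesian product of four sets. Here $[x,\tau,p]$ is true if $\tau=\tau_x$ and $p\in A_x$.

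**Lemma 3.4.** *Fix $q$, $\Delta$, and $r\ge2$, and suppose that*
$$\ell:=\left\lfloor\log_2\frac{(|P|T)^{r(r-1)}}{r^{4r}}\right\rfloor\ge1.$$
*Let $\Phi$ be a $q$-CNF formula without empty clauses on $N$ variables, each occurring in at most $\Delta$ clauses. In time polynomial in $N|P|T$, one can construct $k\le r^2(N/\ell+q\Delta)$ variables in $L=q\Delta r^2$ groups, and patterns with at most $qr^2$ literals each, such that:*

1. *If $\Phi$ is satisfiable, some assignment avoids all patterns.*
2. *If some weak assignment avoids all patterns, $\Phi$ is satisfiable.*

*Proof.* **Intuition:** As usual in SETH reductions, we encode blocks of Boolean variables by large values (see Pătraşcu & Williams, 2010). Atoms test only inequalities, but an inequality between tuples with the same sum is an equality. Enforcing a sum requires negated atoms, and these are meaningful only if their tags are correct. A checksum lets other variables certify those tags.

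**Construction:** Greedily color the variables of $\Phi$ with $q\Delta$ colors so that variables sharing a clause have different colors. Split the color classes into *blocks* of at most $\ell$ variables, using at most $N/\ell+q\Delta$ blocks. Each block receives an $r\times r$ matrix of new variables. The group of a new variable is determined by the color of its block, its row, and its column.

A sum of $r$ points of $P$ takes at most $r^4|P|$ values. Hence some value $\sigma$ is attained by at least $|P|^{r-1}/r^4$ tuples.

A *state* of a block gives a tag and a point to each matrix entry. It is *admissible* if the tags in each row sum to zero and the points in each column sum to at most $\sigma$. An admissible state is *exact* if all column sums equal $\sigma$. The number of exact states is at least
$$T^{r(r-1)}\bigl(|P|^{r-1}/r^4\bigr)^r\ge2^\ell.$$
We can therefore fix a *decoding* map from admissible states to truth assignments of the block that is surjective already on the exact states.

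Let $\top_{j\to b}$ be $\top$ with entry $j$ replaced by $b$. We create three kinds of patterns.

- **(P1)** For each row and each choice of tags with nonzero sum, take the atoms $[x,\tau,\top]$ specifying these tags.
- **(P2)** Choose a block, tags for its matrix with all row sums zero, a column $x_1,\dots,x_r$, a coordinate $j$, and numbers $b_1,\dots,b_r\in[\top[j]]$ with sum greater than $\sigma[j]$. Using the chosen tag $\tau$ of each variable, take $[x,\tau,\top]$ for all matrix entries $x$ outside the column, and $\neg[x_i,\tau,\top_{j\to b_i-1}]$ for all $i$ with $b_i>1$.
- **(P3)** Choose a clause and admissible states for the blocks that it meets, such that their decodings falsify it. Take the atoms $[x,\tau,p]$ given by these states.

The blocks meeting a clause have different colors. Thus each pattern uses each group at most once.

**Correctness:** For statement 1, choose exact states that decode to a satisfying assignment. They avoid (P1).

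Suppose that all literals of a pattern (P2) are true. Its tags are then correct outside the column, and by the row sums also inside it. Its negated atoms imply $z_{x_i}[j]\ge b_i$ for all $i$, contradicting exactness.

Suppose that all atoms of a pattern (P3) are true. Its tags are then correct, and its points dominate the assigned points. Their column sums are at most $\sigma$, so they equal the assigned points. This is impossible because the clause is satisfied.

For statement 2, let $z_x$ be the coordinatewise minimum of $A_x$. It belongs to $A_x$, which is a product set. By (P1), the tags in each row sum to zero. If a column sum exceeded $\sigma$ in coordinate $j$, then the pattern (P2) with the assigned tags and $b_i=z_{x_i}[j]$ would have only true literals. Hence the pairs $(\tau_x,z_x)$ form admissible states. All atoms $[x,\tau_x,z_x]$ are true, so by (P3) the decodings satisfy every clause. ∎

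### 3.3. From Forbidden Patterns to Data Sets

**Lemma 3.5.** *Given patterns with at most $\rho$ literals each, where $\rho\ge2$, one can construct a two-class instance of* ERROR BSBDD *with*
$$s=k+L(2m+3),\qquad t=2Lk\tbinom{T-1}{2},\qquad \delta\le2\rho(K+4),\qquad D\le H+1.$$
*The time is polynomial in $s|P|T$ and the number of patterns. If an assignment avoids all patterns, the instance has a solution that is an OBDD. If the instance has any solution, a weak assignment avoids all patterns.*

*Proof.* **Construction:** Each scaffold vertex receives a binary dimension, and we identify scaffold sets with their indicator vectors. Each pair $(x,\tau)$ receives a *bundle* of $K$ dimensions with values in $\{0,\dots,H\}$. Unspecified entries are zero, and the 1-arc of a cut is taken by the larger values.

A cut in a bundle is a pair $(i,h)\in[K]\times[H]$ and tests whether entry $i$ is at least $h$. *Filling* a bundle to $(i',h')$ means setting its first $i'$ entries to $h'$. The result takes the 1-arc of cut $(i,h)$ exactly if $(i',h')\ge(i,h)$.

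There are three kinds of examples.

- **(E1)** For each frame set containing no variable, create $t+s+1$ copies with its class. Each copy has value 1 in a new private binary dimension.
- **(E2)** For each frame set $S$ containing a variable $x$, and each set $J$ of $\min\{2,T\}$ tags, create an example with the class of $S$. It consists of $S\setminus\{x\}$ and the bundles $(x,\tau)$ for $\tau\in J$, each filled to $(K,H)$.
- **(E3)** For each pattern, create a blue example. For each of its literals, with atom $[x,\tau,p]$ and $x\in X_g$, set $a_{g,p[1]}$ and $y_{g,p[2]}$ to 1 and fill the bundle $(x,\tau)$ to $(p[3],p[4])$. If the literal is negated, also set $u_g$ and $v_g$ to 1.

The three kinds involve bundles of zero, one, and at least two variables, respectively, so no vector receives both classes. Every example has at most $\rho(K+4)$ nonzero entries. This gives the bound on $\delta$.

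**Correctness:** Consider a standard diagram in which each scaffold vertex tests its own dimension and each $x$ tests a cut $(i_x,h_x)$ in a bundle $(x,\tau_x)$. For $x\in X_g$, let $A_x$ consist of all $p\in P$ such that

- $x$ precedes $a_{g,p[1]}$ on the spine,
- $y_{g,p[2]}$ lies at or after the 1-child of $x$ on the ladder, and
- $p[3]\ge i_x$ and $p[4]\ge h_x$.

This is a product set containing $\top$, so the diagram induces a weak assignment.

An example (E3) passes every group in which it has no literal. In a group with a literal, it reaches $u$ if the atom is true and $v$ otherwise. By the arcs at $u$ and $v$, it passes the group exactly if the literal is true. Therefore:

> $(*)$ An example (E3) is classified correctly exactly if the induced weak assignment avoids its pattern.

($\Rightarrow$) Given an assignment avoiding all patterns, build a canonical diagram as follows. Place $x$ so that the first marker after it is $a_{z_x[1]}$. Let its 1-child be $y_{z_x[2]}$, and give it the cut $(z_x[3],z_x[4])$ in bundle $(x,\tau_x)$.

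Then $A_x=\{p:p\ge z_x\}$, so all examples (E3) are correct by $(*)$. All examples (E1) are correct as well. An example (E2) is dirty exactly if $S$ is critical and $\tau_x\notin J$. There are $t$ such examples. No cut appears twice, so any topological order shows that the diagram is an OBDD.

($\Leftarrow$) Let $B$ be a solution. For each scaffold set of the frame, at least $t+1$ copies have an untested private dimension. Thus $B$ classifies the set itself correctly. Each scaffold vertex is the only difference between two such sets of opposite classes. Hence $B$ tests every scaffold dimension.

Let $n_x$ be the number of bundles of $x$ in which $B$ has a cut. The size bound gives $\sum_x n_x\le k$. An example (E2) with critical $S$ is dirty if none of its bundles is tested, since it then follows the path of $S\setminus\{x\}$.

If $T=1$, then $t=0$, which forces $n_x=1$ for all $x$. If $T\ge2$, the number of these dirty examples is
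$$2L\sum_x\binom{T-n_x}{2}
=t-L(2T-3)\sum_x(n_x-1)+L\sum_x(n_x-1)^2 .$$
Since $\sum_x(n_x-1)\le0$, this again forces $n_x=1$ for all $x$. In both cases these examples exhaust the error budget, so all other examples are correct.

It follows that $B$ has exactly one vertex for each scaffold dimension and one for each variable $x$, the latter in some bundle $(x,\tau_x)$. So $B$ is a diagram on $V$. It classifies the frame sets containing $x$ correctly, by the examples (E2) with $\tau_x\in J$. Lemma 3.2 shows that $B$ is standard, and $(*)$ gives the required weak assignment. ∎

### 3.4. Choosing the Parameters

*Proof of Theorem 3.1.* We may assume $\varepsilon<\mu$. Choose $r\ge2$ and $\eta>0$ with
$$\left(1-\frac\varepsilon\mu\right)\frac r{r-1}\le1-3\eta.$$
Let $q$ be given by SETH for $\eta$, and let $\Delta$ be given by Lemma 2.1. Sparsify a $q$-CNF formula on $N$ variables, where $N$ is sufficiently large. Discard formulas with an empty clause. To each remaining formula, apply Lemmas 3.4 and 3.5 with
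$$m=\lceil N/\log_2^2N\rceil,\quad K=\lfloor m^{\alpha_\delta}\rfloor,\quad H=\lfloor m^{\alpha_D}\rfloor,\quad T=\lfloor m^{\alpha_t/2}\rfloor .$$
This takes polynomial time per formula. The resulting instance has a solution exactly if that formula is satisfiable, both for BDDs and for OBDDs.

Since $m\le s$, the parameter bounds hold with $C=\max\{10qr^2,L\}$. If $\alpha_t=0$, then $T=1$ and $t=0$.

We have $\log_2(|P|T)=(\mu+o(1))\log_2N$, and the scaffold has $o(N/\log N)$ vertices. Thus
$$s\le\left(\frac r{r-1}+o(1)\right)\frac{N}{\mu\log_2N},$$
and so $s^{(\mu-\varepsilon)s}\le2^{(1-3\eta+o(1))N}$. An algorithm with the excluded running time would solve all the instances in total time $2^{(1-2\eta+o(1))N}$. This contradicts the choice of $q$. ∎

**Corollary 3.6.** *Assume SETH. If two-class* ERROR BSBDD *can be solved in time $\mathcal O(s^{e_1}\delta^{e_2}D^{e_3}(t+1)^{e_4})^s|I|^{\mathcal O(1)}$ for constants $e_i\ge0$, then $e_1\ge2$, $e_2\ge1$, $e_3\ge1$, and $e_4\ge1/2$. The first three bounds hold already for* BSBDD.

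*Proof.* For $e_1$, set all three growth rates in Theorem 3.1 to zero. For each other exponent, let the corresponding rate tend to infinity while the other two remain zero. ∎

**Corollary 3.7.** *Unless the ETH fails,* BSBDD *cannot be solved in time $2^{o(s\log s)}|I|^{\mathcal O(1)}$, even if $D=2$ and $\delta\le120$.*

*Proof.* Use the same reduction with $q=3$, $r=2$, and $K=H=T=1$. Then $t=0$, $\delta\le120$, and $s=\mathcal O(N/\log N)$. Such an algorithm would solve 3-SAT in time $2^{(\eta+o(1))N}$ for every $\eta>0$. ∎

On the same data, a smallest decision tree can be found in time $2^{\mathcal O(s\log\log s)}|I|^{\mathcal O(1)}$, where $s$ is now the tree size (Staus et al., 2025).

## 4. A Faster Algorithm for Learning with Errors

**Theorem 4.1.** *Two-class* ERROR BSBDD *and its ordered variant can be solved deterministically in time*
$$\mathcal O\Bigl(s^2\,\delta D\,\sqrt{1+t/s}\,\log(2+t/s)\Bigr)^s\cdot|I|^{\mathcal O(1)}.$$

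We describe a procedure that asks yes/no questions about an unknown solution. It receives few positive answers, so we can afford to try all possible answer sequences.

### 4.1. The Procedure

Assume $t<|E|$, since otherwise a single leaf is a solution. Put
$$\omega=\delta D,\qquad \theta=\bigl\lceil\sqrt{1+t/s}\,\bigr\rceil,\qquad \Lambda=s\omega\theta\log_2(2\theta).$$
Fix an example $e_0$ and identify every example with the set of cuts separating it from $e_0$. With one threshold between consecutive values of each dimension, this set has at most $\omega$ elements. We name the arcs so that an example takes a 1-arc exactly if it contains the tested cut.

Fix a solution $B^*$, and let $c_v$ be its cut at vertex $v$. The procedure receives the *skeleton* of $B^*$, that is, its graph with arc names and leaf classes but without cuts. Initially all inner vertices are *blank*. A blank vertex sends every example along its 0-arc. Let $U$ be the current set of blank vertices and $\mathsf{Dirty}$ the current set of dirty examples.

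A *single question* $(v,c)$ asks whether $c_v=c$. A *double question* $(v,c,v',c')$, with $v\ne v'$, asks whether both $c_v=c$ and $c_{v'}=c'$. A question is skipped unless all its vertices are blank. A positive answer *fills* these vertices with their cuts.

For $v\in U$ and a cut $c$, let $\mathsf{fix}(v,c)$ and $\mathsf{brk}(v,c)$ be the sets of examples that would become correct and dirty, respectively, if $c$ were placed on $v$. All these examples contain $c$.

The procedure maintains a growing sequence $Q$ of examples, the *pool*. Let $\deg(c)$ be the number of pool examples containing $c$. It also maintains sets $\mathsf{seen}(v,c)$. The pool and these sets are initially empty.

If $|\mathsf{Dirty}|\le t$, the procedure bypasses the blank vertices and returns the resulting diagram. Otherwise it applies the first applicable rule below and repeats.

**Rule 1.** If a dirty example $e$ is not in $Q$, append it. For every $c\in e$ such that now $\deg(c)=\theta$ or $|Q|>t$, ask $(v,c)$ for all $v$. Also ask $(v,c,v',c')$ for all $v\ne v'$ and all $c,c'\in e$, including $c=c'$.

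**Rule 2.** If there are $v\in U$, a cut $c$, and an example $e\in\mathsf{brk}(v,c)\setminus\mathsf{seen}(v,c)$ with $|\mathsf{seen}(v,c)|<\deg(c)$, add $e$ to $\mathsf{seen}(v,c)$. Ask $(v,c,v',c')$ for all $v'\ne v$ and $c'\in e$.

**Rule 3.** Put $\gamma=\lceil(|\mathsf{Dirty}|-t)/|U|\rceil$. For every $v\in U$, compute
$$C_v=\{c:\deg(c)<\theta,\ |\mathsf{fix}(v,c)|-|\mathsf{brk}(v,c)|\ge\gamma\}.$$
If all these sets have fewer than $2s\omega\theta$ elements, ask $(v,c)$ for all $v\in U$ and $c\in C_v$.

Otherwise, take a vertex $v$ with $|C_v|\ge2s\omega\theta$. Greedily choose $|U|$ cuts of $C_v$ that are not yet placed and no two of which share a pool example. Replace $v$ by a chain testing these cuts, linked by 0-arcs. Its last 0-arc leads to the 0-child of $v$, and all its 1-arcs lead to the 1-child of $v$. Bypass the other blank vertices and return the result.

This last step adapts a greedy exchange argument familiar from partial covering problems (see, e.g., Koana et al., 2022).

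**Lemma 4.2.** *With truthful answers, the procedure returns a solution, which is ordered if $B^*$ is. It applies Rule 3 at most $s$ times. It asks at most $N_1=\mathcal O(s\Lambda)$ single questions and at most $N_2=\mathcal O(s\Lambda^2)$ double questions.*

We first derive the running time and then prove the lemma.

*Proof of Theorem 4.1.* A skeleton with $s'\le s$ inner vertices is described by a binary spanning tree on these vertices and the endpoints of the remaining $s'+1$ arcs. There are at most $4^{s'}(s+2)^{s'+1}$ such descriptions, and hence $\mathcal O(s)^s$ skeletons in total.

An answer sequence is determined by the index sets $Z_1\subseteq[N_1]$ and $Z_2\subseteq[N_2]$ of the positive answers to single and double questions. Each vertex is filled at most once, so $|Z_1|+2|Z_2|\le s$. The number of such pairs is at most
$$\sum_{Z_1\subseteq[N_1],\,Z_2\subseteq[N_2]}\Lambda^{s-|Z_1|-2|Z_2|}
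=\Lambda^s(1+\Lambda^{-1})^{N_1}(1+\Lambda^{-2})^{N_2}
=2^{\mathcal O(s)}\Lambda^s.$$

Simulate the procedure for every skeleton and every such pair. Abort a simulation if it reaches Rule 3 with $U=\emptyset$ or more than $s$ times. Every simulation then takes time polynomial in $s+|I|$. Verify each returned diagram. By Lemma 4.2, some simulation finds a solution if one exists. The total time is $\mathcal O(s\Lambda)^s|I|^{\mathcal O(1)}$. ∎

### 4.2. Proof of Lemma 4.2

For an example $e$, let $U(e)=\{v\in U:c_v\in e\}$. If $U(e)=\emptyset$, then $e$ is classified as in $B^*$. We also use the following fact.

> **(C)** Once $U(e)=\{v\}$, the class given to $e$ does not change while $v$ is blank. Placing $c_v$ on $v$ gives $e$ its class in $B^*$.

*Step 1: The pool.* The questions of Rule 1 maintain two invariants between rule applications.

- **(I1)** For each blank $v$, the cut $c_v$ lies in fewer than $\theta$ pool examples, all among the first $t$.
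- **(I2)** Every pool example has $|U(e)|\le1$.

When an example is appended, it is dirty in $B^*$ or it contains $c_v$ for a blank $v$. By (I1), the latter happens at most $\theta$ times for each $v$. Hence
$$|Q|\le t+s\theta\le2s\theta^2.$$

At most $\omega|Q|/\theta\le2s\omega\theta$ cuts reach degree $\theta$, and at most $s\theta$ examples are appended after the first $t$. Thus Rule 1 asks at most $3s^2\omega\theta$ single questions. It asks at most $s^2\omega^2|Q|$ double questions.

Rule 2 is applied at most $s\sum_c\deg(c)\le s\omega|Q|$ times, and each application asks at most $s\omega$ questions. Altogether there are at most $4s^3\omega^2\theta^2\le4s\Lambda^2$ double questions.

*Step 2: The chain is a solution.* Suppose that $|C_v|\ge2s\omega\theta$ in Rule 3. At least $s\omega\theta$ of these cuts are not yet placed. Each greedy choice eliminates at most $\omega\theta$ candidates, so $|U|\le s$ choices are possible. The resulting diagram has size at most $s$.

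An example containing no chosen cut keeps its class. An example containing a chosen cut $c$ is classified as if $c$ were placed on $v$. The sets $\mathsf{fix}(v,c)$ of the chosen cuts are disjoint, because $\mathsf{Dirty}\subseteq Q$. The number of errors is therefore at most $|\mathsf{Dirty}|-|U|\gamma\le t$.

If $B^*$ is ordered, move the chosen cuts to the position of $c_v$ in its order. They occur nowhere else in the returned diagram, so that diagram is ordered too.

*Step 3: Each round fills all vertices of at least average value.* Call an application of Rule 3 a *round*, and consider any finite initial sequence of rounds. A subscript $i$ refers to the start of round $i$. At that time $\mathsf{Dirty}_i\subseteq Q$ and $|\mathsf{Dirty}_i|>t$. In particular, $U_i\ne\emptyset$ and $\gamma_i\ge1$. Also, the first $t$ pool examples are already present in round 1.

For $v\in U_i$, let $F(v)=\mathsf{fix}_i(v,c_v)$. This set does not depend on $i$. Indeed, by (I1) it lies among the first $t$ pool examples. Those of them that contain $c_v$ satisfy $U_1(e)=\{v\}$ by (I2), so (C) applies to them from round 1 on. Note that $|F(v)|\le\deg(c_v)<\theta$.

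Next, let
$$R_i(v)=\{e\in\mathsf{brk}_i(v,c_v):U_i(e)=\{v\}\}.$$
By (C), this set can only grow while $v$ is blank, and its examples are dirty in $B^*$. Let $R(v)$ be its value in the last considered round that starts with $v$ blank. Define the *value* of $v$ as
$$\varphi(v)=\max\{0,\ |F(v)|-|R(v)|\}<\theta.$$

**Claim 4.3.** *The average of $\varphi$ over $U_i$ exceeds $\gamma_i-1$.*

*Proof.* By (I2) and (C), every example of $\mathsf{Dirty}_i$ outside $\bigcup_{v\in U_i}F(v)$ is dirty in $B^*$.

The sets $R(v)$ for $v\in U_i$ also consist of errors of $B^*$. They are pairwise disjoint: an example in both $R(v)$ and $R(v')$ would require each of the two vertices to be filled before the other. They are also disjoint from $\mathsf{Dirty}_i$: by (I2) and (C), an example of $\mathsf{Dirty}_i$ containing $c_v$ stays dirty while $v$ is blank. Therefore
$$t\ge|\mathsf{Dirty}_i|-\sum_{v\in U_i}\bigl(|F(v)|-|R(v)|\bigr).$$
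So the average is at least $(|\mathsf{Dirty}_i|-t)/|U_i|>\gamma_i-1$. ∎

**Claim 4.4.** *If $v\in U_i$ and $\varphi(v)\ge\gamma_i$, then $c_v\in C_v$ in round $i$.*

*Proof.* Whenever an example $e$ was added to $\mathsf{seen}(v,c_v)$, it satisfied $U(e)=\{v\}$. Otherwise Rule 2 would have filled $v$. By (C), we get $\mathsf{seen}(v,c_v)\subseteq R_i(v)$. Since $\varphi(v)\ge1$,
$$|\mathsf{seen}(v,c_v)|\le|R(v)|<|F(v)|\le\deg(c_v).$$
Rule 2 is not applicable, so $\mathsf{brk}_i(v,c_v)\subseteq\mathsf{seen}(v,c_v)\subseteq R(v)$. Hence $|\mathsf{fix}_i(v,c_v)|-|\mathsf{brk}_i(v,c_v)|\ge\varphi(v)\ge\gamma_i$. The degree condition holds by (I1). ∎

Values are integers. By the two claims, a round that does not return a solution fills every blank vertex whose value is at least the current average. In particular, there are at most $s$ rounds, so the procedure terminates. By Step 2, it returns a solution. From now on we consider all rounds.

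*Step 4: Counting the questions of Rule 3.* Fix a round $i$ and an integer median $M$ of $\varphi$ on $U_i$. For rounds $j\ge i$, put $h_j=\max_{v\in U_j}\varphi(v)-M$.

Suppose that $|U_j|>\frac34|U_i|$. Then $U_j$ contains a vertex of value at least $M$, so $h_j\ge0$. Also, at least a quarter of $U_j$ has value at most $M$. The average over $U_j$ is thus at most $M+\frac34h_j$. If there is another round, Step 3 gives $h_{j+1}<\frac34h_j$.

The $h_j$ are integers smaller than $\theta$. Hence, within $\mathcal O(\log(2\theta))$ rounds, the procedure stops or $|U|$ shrinks to at most $\frac34|U_i|$. Summing the geometric series gives
$$\sum_i|U_i|=\mathcal O(s\log(2\theta)).$$
Round $i$ asks at most $2s\omega\theta|U_i|$ questions. So Rule 3 asks $\mathcal O(s\Lambda)$ single questions in total, which completes the proof of Lemma 4.2. ∎

## 5. Conclusion

Under SETH, the expression $s^2\delta D\sqrt{1+t/s}$ gives the optimal running-time exponent for learning two-class BDDs and OBDDs whenever the other parameters grow polynomially with $s$. For perfect classification, `WitBDD` already attains this exponent. For classification with errors, Theorem 4.1 attains it.

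Several questions remain open. Our constant bound on $\delta$ depends on $\varepsilon$, so better exponents may exist for particular small values of $\delta$. We do not know whether the factor $\log(2+t/s)$ in the base is needed. Finally, our algorithm does not cover ensembles or an unbounded number of classes.
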